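\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\wh}{\widehat}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
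\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{Learned optimization geometry for single neurons\\ with an unknown activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudogradient methods learn a single neuron under arbitrary feature distributions, at a rate that depends on how well a prescribed optimization geometry suits the features. When the monotone activation is unknown, their guarantees fall well short of the cube-root rate that isotonic regression would attain if the weights were given.
We introduce a pseudogradient method that learns its geometry from the labels. In polynomial time, and under every bounded feature distribution, it returns a neuron with absolute error at most $Cn^{-1/3}$ once the sample size $n$ exceeds a polynomial in the dimension $d$ and the logarithm of the Lipschitz constant. The constant $C$ is universal, so this matches the minimax rate of the one-dimensional problem with known weights.
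We also determine the best exponent for learning the weights alone. Exhaustive search attains the rate $\sqrt{d/n}$ up to logarithms, but any polynomial-time algorithm that improves on the exponent $1/3$ would learn halfspaces with Massart noise to optimal error. This is impossible if Learning with Errors is subexponentially hard.
\end{abstract}

\section{Introduction}
A single neuron applies a monotone activation to a linear function of the features. Its square loss is nonconvex, yet it can be trained under arbitrary feature distributions by pseudogradient methods such as the GLM-tron~\citep{kakade}. \citet{boffi} studied mirror descent versions of these methods, called the Reflectron, and showed how their error depends on the match between the potential and the features. In that analysis the potential and the activation are supplied in advance, and the bounds grow polynomially with the norm of the weights.

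When the activation is unknown, the neuron is the monotone single-index model. If its weights were given, isotonic regression would learn it at the optimal rate $n^{-1/3}$. Least squares over weights and activation together has essentially the same rate~\citep{bdj}, but requires a nonconvex search. The Isotron~\citep{isotron} and its successors run in polynomial time, but their guarantees have a worse exponent and depend polynomially on the norm. It is natural to ask whether an efficient algorithm must pay anything in the leading term for not knowing the weights.

In this work, we show that it need only pay a universal constant. The usual route to such a result is to estimate the weights at a faster rate and then plug them in. We show that, under a standard hardness assumption, this route is closed to efficient algorithms.

\paragraph{Outline of results}
We first analyze a pseudogradient method on pairs of examples whose quadratic potential is updated from the labels. Given a procedure that tests an ordering of the sample for violations of monotonicity, the method finds weights whose ordering passes the test (Theorem~\ref{thm:search}). It makes progress on any violation of size $\mathrm{poly}(d,\log n)/\sqrt n$.

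We then construct two tests, and prove that passing both gives absolute error
\begin{equation*}
Cn^{-1/3}+C\big(d\log(Ln)\big)^3n^{-3/8},
\end{equation*}
where $L$ is the Lipschitz constant (Theorem~\ref{thm:main}). The difficulty is that each of the $n^{1/3}$ relevant levels of the activation receives only enough data to estimate a constant number of parameters to the target accuracy. Our tests never try to learn an individual level. They find a weak correlation in each one and pool these correlations, and the slack between $n^{-1/3}$ and $n^{-1/2}$ absorbs every factor of the dimension.

We conclude with the problem of learning the weights alone. Its statistical rate is at most $n^{-1/2}$ (Theorem~\ref{thm:exhaustive}), while its polynomial-time exponent is exactly $1/3$, conditional on the hardness of learning with Massart noise (Theorem~\ref{thm:hard}).

\subsection{Related work and significance}
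\paragraph{Single-index models}
\citet{kakade} bound the squared error of the Lipschitz Isotron by $(dL^2/n)^{1/3}$ and by $(L^2/n)^{1/4}$, up to logarithms. The first bound yields the exponent $1/6$ for absolute error. Even the $n^{-1/2}$ squared error available for a known activation yields only $1/4$. Later work treats misspecified labels, either through omniprediction with polynomial dependence on the norm~\citep{gollakota,hu} or under Gaussian features~\citep{wang}. Under smoothness conditions on the design, rank correlation and score estimators recover the weights at the rate $n^{-1/2}$~\citep{han,sherman,bgh}. We know of no earlier polynomial-time, distribution-free estimator with a dimension-free cube-root rate.

We use absolute error for a reason. Halfspaces with random classification noise are neurons with a step activation, and efficient statistical query algorithms need order $\epsilon^{-2}$ samples to learn them to error $\epsilon$~\citep{ddkwz}. The squared error $n^{-2/3}$ of least squares therefore appears to be out of reach.

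\paragraph{Optimization geometry and rescaling}
\citet{boffi} and \citet{wegel} choose the potential from prior knowledge of the parameters. We instead adapt the rescaled Perceptron of \citet{dv08}, together with a margin threshold similar to that of \citet{dgt}. Our tests draw on outlier removal~\citep{bfkv,dv04}, on the correlation between a monotone function and its argument~\citep{kalai}, and on the residual used by the Isotron. That a signal can be detected well before it can be estimated is familiar; see \citet{kong}. Section~\ref{sec:weights} borrows from monotonicity testing~\citep{ergun,berman} and from moment-matching lower bounds~\citep{lns,jn}.

\section{Problem setting and background}
\label{sec:setting}
We observe an i.i.d.\ sample $\{\bx_i,y_i\}_{i=1}^n$ from a distribution on $\R^d\times[0,1]$, with $n\geq3$.
\begin{assumption}
\label{a:model}
$\norm{\bx}\leq1$ almost surely, and $\E[y\mid\bx]=u(\ip{\bth}{\bx})$ for an unknown $\bth$ with $\norm{\bth}\leq1$.
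\end{assumption}
\begin{assumption}
\label{a:link}
The activation $u:\R\to[0,1]$ is unknown and nondecreasing. It is $L$-Lipschitz for a known $L\geq1$.
\end{assumption}
Other bounds on $\norm{\bx}$ and $\norm{\bth}$ can be absorbed into $L$. Our results depend on $L$ only through
\begin{equation*}
Q=d\log(Ln).
\end{equation*}
Consequently, they cover discontinuous activations when the features lie on a $b$-bit grid. Indeed, the inequalities $\ip{\bw}{\bx-\bx'}\geq1$, over grid points with $\ip{\bth}{\bx-\bx'}>0$, have a solution of norm $2^{\mathrm{poly}(d,b)}$. The regression function is then a nondecreasing $1$-Lipschitz function of $\ip{\bw}{\bx}$.

We define the error of a neuron, and the index error of its weights, by
\begin{equation*}
\err(\wh\bth,\wh u)=\E_{\bx}\big|\wh u(\ip{\wh\bth}{\bx})-u(\ip{\bth}{\bx})\big|,
\qquad
\ind(\wh\bth)=\inf_{v\text{ nondecreasing}}\err(\wh\bth,v).
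\end{equation*}
The index error is meaningful even when $\bth$ is not identifiable.

Call $\bw$ generic if $\ip{\bw}{\bx_i}\neq\ip{\bw}{\bx_j}$ whenever $\bx_i\neq\bx_j$. A generic vector induces an ordering of the sample, with repeated features ordered by index. Let $\calO$ be the set of these orderings. Counting the cells of an arrangement of $\binom n2$ hyperplanes gives $|\calO|\leq n^{2d}$. The \emph{ordering of} an arbitrary $\bw$ sorts by $\ip{\bw}{\bx_i}$, then lexicographically by $\bx_i$, and then by index. It belongs to $\calO$, since it is induced by $\bw+(s,s^2,\dots,s^d)$ for any $s>0$ that is small relative to the gaps in the data. Write $p_i=u(\ip{\bth}{\bx_i})$. The following lemma lets us work on the sample.

\begin{lem}
\label{lem:pop}
With probability at least $1-n^{-2}$, the following holds for every generic $\wh\bth$ and every $v\in[0,1]^n$ that is nondecreasing along its ordering. Average $v$ over repeated features, and let $\wh u:\R\to[0,1]$ be any nondecreasing function taking these values at the points $\ip{\wh\bth}{\bx_i}$. Then
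\begin{equation*}
\err(\wh\bth,\wh u)\leq\frac1n\sum_{i=1}^n|v_i-p_i|+C\sqrt{\frac{d\log n}{n}}.
\end{equation*}
\end{lem}
All proofs not given in the text are in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean, $C$ is a universal constant whose value may change, and $\nu_i=y_i-p_i$ is the noise. Independent fair coins split the indices into two sets $I_0$ and $I_1$. Running times count arithmetic operations, comparisons, and square roots.

\section{Learning the geometry}
\label{sec:geometry}
In this section, we reduce the search for weights to the problem of testing a given ordering.

\subsection{From tests to pairs}
For an ordering $\sigma$ and a vector $h\in\R^n$, let $\kappa(h)$ be the largest sum of $h$ over a final segment of $\sigma$, possibly empty. If $p$ is nondecreasing along $\sigma$, then $\ip hp\leq\kappa(h)$. A positive value of $\ip hp-\kappa(h)$ therefore shows that $\sigma$ is wrong. Such evidence can be written in terms of misordered pairs.

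\begin{lem}
\label{lem:match}
From $\sigma$ and $h$ one can compute weights $\pi_{ij}\geq0$, supported on pairs in which $i$ precedes $j$, such that $\sum_j(\pi_{ij}+\pi_{ji})\leq|h_i|$ for all $i$, and
\begin{equation*}
\sum_{i,j}\pi_{ij}(p_i-p_j)\geq\ip hp-\kappa(h)\qquad\text{for all }p\in[0,1]^n.
\end{equation*}
\end{lem}
\begin{proof}
Scan $\sigma$ from last to first, keeping a pool of unmatched negative mass. Add each negative entry to the pool, and match as much of each positive entry as the pool allows. Let $\pi_{ij}$ be the mass of $h_i>0$ matched with $h_j<0$. Just after the last step that leaves positive mass unmatched, the pool is empty. The total unmatched positive mass thus equals the sum of $h$ over a final segment, and is at most $\kappa(h)$. Unmatched negative mass can only decrease $\ip hp$.
\end{proof}

A \emph{test} assigns to each $\sigma\in\calO$ a vector $h$ supported on $I_0$. It may depend on the features, the split, and the labels in $I_1$, but not on the labels in $I_0$.

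\subsection{The algorithm}
Fix two tests. Let $\alpha=C_0d\sqrt{\log(n)/n}$ for a sufficiently large universal $C_0$, and let $\gamma=10d^{3/2}\alpha$. The geometry is an invertible matrix $\bT$, initially $\bI$. Let $\be_{ij}$ be the unit vector along $\bT^\top(\bx_i-\bx_j)$, with $\be_{ij}=0$ if $\bx_i=\bx_j$. An \emph{epoch} starts from $\bw=0$ and repeats the following steps $n$ times.
\begin{enumerate}
\item Let $\sigma$ be the ordering of $\wh\bth=\bT\bw$. Scale each nonzero test vector to $\norm h=n^{-1/2}$ and compute $\pi$ from Lemma~\ref{lem:match}. On the support of $\pi$, the margins $\mu_{ij}=-\ip{\bw}{\be_{ij}}$ are nonnegative. For $\beta\geq0$, define
\begin{equation*}
F(\beta)=\sum_{i,j}\pi_{ij}(y_i-y_j)\norm{\be_{ij}}^2\,\one\{\mu_{ij}\leq\beta\}.
\end{equation*}
\item If $\max_\beta F(\beta)<\gamma$ for both tests, stop. Return $\sigma$ and a generic perturbation of $\wh\bth$ that induces it.
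\item Otherwise, take a test with $\max_\beta F(\beta)\geq\gamma$ and a maximizer $\beta$. Set $\xi_{ij}=\pi_{ij}\one\{\mu_{ij}\leq\beta\}$ and
\begin{equation*}
\bg=\sum_{i,j}\xi_{ij}(y_i-y_j)\be_{ij},\qquad
\bS=\sum_{i,j}\xi_{ij}(y_i-y_j)\be_{ij}\be_{ij}^\top,\qquad \bw\leftarrow\bw+\bg.
\end{equation*}
\end{enumerate}
At the end of the epoch, let $\bar\bS$ be the average of the matrices $\bS$, and let $\br$ be the unit vector along its longest column. Update $\bT\leftarrow\bT(\bI+\br\br^\top)^{-1}$ and start a new epoch.

In terms of the potential $\psi(\bth)=\frac12\norm{\bT^{-1}\bth}^2$, step 3 reads
\begin{equation*}
\nabla\psi(\wh\bth_{t+1})=\nabla\psi(\wh\bth_t)+\sum_{i,j:\ \bx_i\neq\bx_j}\frac{\xi_{ij}}{\norm{\bT^\top(\bx_i-\bx_j)}}\,(y_i-y_j)(\bx_i-\bx_j).
\end{equation*}
This is a pairwise analogue of the Reflectron, in which the labels select both the pseudogradient weights and the potential.

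\begin{thm}
\label{thm:search}
Let Assumptions~\ref{a:model} and~\ref{a:link} hold. With probability at least $1-n^{-2}$, the algorithm stops after at most $4d\log(2Ln)$ complete epochs, and both test vectors of the returned ordering satisfy
\begin{equation}
\label{eq:pass}
\ip hp-\kappa(h)\leq\Gamma\norm h,\qquad\text{where }\Gamma=2\gamma\sqrt n\leq CQ^{5/2}.
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:noise}, with probability at least $1-n^{-2}$ the following holds at every step, for both tests, every $\beta$, and every unit vector $\ba$:
\begin{equation}
\label{eq:noise}
\Big|\sum_{i,j}\pi_{ij}\one\{|\ip{\bw}{\be_{ij}}|\leq\beta\}(\nu_i-\nu_j)f(\be_{ij})\Big|\leq\alpha
\quad\text{for } f(\be)\in\big\{\norm{\be}^2,\ \ip{\ba}{\be},\ \ip{\ba}{\be}^2\big\}.
\end{equation}
Suppose the algorithm stops. Take $\beta$ large, and note that $p_i=p_j$ when $\be_{ij}=0$. Then $\sum\pi_{ij}(p_i-p_j)\leq\gamma+\alpha\leq2\gamma$. Lemma~\ref{lem:match} and homogeneity give~\eqref{eq:pass}.

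Now consider a complete epoch. Since $\sum\pi_{ij}\leq\sum|h_i|\leq1$, every step has $\norm{\bg}\leq1$. Since $\beta$ maximizes $F$,
\begin{equation*}
\ip{\bg}{\bw}=-\sum_{i,j}\xi_{ij}(y_i-y_j)\mu_{ij}=-\int_0^\beta\big(F(\beta)-F(s)\big)\,ds\leq0.
\end{equation*}
Hence $\norm{\bw}^2\leq n$ at the end of the epoch, and the average $\bar\bg$ of the steps has norm at most $n^{-1/2}$.

Let $\mathcal B$ be the ball of radius $1/(Ln)$ about $\bth$. For $\bth'\in\mathcal B$, put $\bw'=\bT^{-1}\bth'$ and $p'_i=u(\ip{\bth'}{\bx_i})$, so that $|p_i'-p_i|\leq1/n$. Define $\bg'$ and $\bS'$ like $\bg$ and $\bS$, with the same $\xi$ and with $p'$ in place of $y$. By~\eqref{eq:noise}, they differ from $\bg$ and $\bS$ by at most $\alpha+2/n\leq2\alpha$, in Euclidean and operator norm respectively. Monotonicity of $u$ gives $(p_i'-p_j')\ip{\bw'}{\be_{ij}}\geq0$, and so
\begin{equation*}
\norm{\bS'\bw'}\leq\sum_{i,j}\xi_{ij}|p_i'-p_j'|\,|\ip{\bw'}{\be_{ij}}|=\ip{\bg'}{\bw'}.
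\end{equation*}
Averaging over the epoch yields $\norm{\bar\bS\bw'}\leq(n^{-1/2}+4\alpha)\norm{\bw'}\leq5\alpha\norm{\bw'}$. The symmetric matrix $\bar\bS$ has trace at least $\gamma$, so its longest column has norm at least $\gamma/d$. Therefore
\begin{equation*}
|\ip{\br}{\bw'}|\leq\frac{5d\alpha}{\gamma}\norm{\bw'}=\frac{\norm{\bw'}}{2\sqrt d},
\qquad
\norm{(\bI+\br\br^\top)\bw'}^2\leq\Big(1+\frac3{4d}\Big)\norm{\bw'}^2.
\end{equation*}
After $k$ epochs, the set $\bT^{-1}\mathcal B$ thus lies in the ball of radius $2e^{3k/(8d)}$, while its volume has grown by the factor $2^k$. It follows that $2^k\leq(2Ln)^de^{3k/8}$, which gives $k\leq4d\log(2Ln)$.
\end{proof}

\section{Statistical guarantees}
\label{sec:stat}
We now specify the tests. Cut the ordering into consecutive blocks with sizes in $[m,2m)$, where $m=\lceil Q^2\sqrt n\rceil$. For a block $B$, write $B_k=B\cap I_k$. For any index set $J$, let $\bar p_J$ and $\Cov_J$ denote the mean of $p$ and the covariance under the uniform distribution on $J$, and let
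\begin{equation*}
a_J=\frac1{|J|}\sum_{i\in J}|p_i-\bar p_J|.
\end{equation*}
The first test looks for variation within blocks. It uses a short list of functions, which we call probes, that must correlate weakly with any such variation.

\begin{lem}
\label{lem:probe}
From the features in a block $B$, one can compute in polynomial time a list $\Phi_B$ of at most $CQ$ functions $\phi:B\to[-1,1]$ such that
\begin{equation*}
a_B\leq CQ\sum_{\phi\in\Phi_B}|\Cov_B(p,\phi)|+\frac1n.
\end{equation*}
\end{lem}

\paragraph{The local test.}
For $k\in\{0,1\}$ and $f\in\R^n$, put
\begin{equation*}
c_{B,k}(f,\phi)=\frac1{|B|^2}\sum_{i,j\in B_k}(f_i-f_j)(\phi_i-\phi_j).
\end{equation*}
Let $A=C_1\sqrt{Q/m}$, with $C_1$ the constant of Lemma~\ref{lem:conc}. Let $s_{B,\phi}$ be $c_{B,1}(y,\phi)/A$ clipped to $[-1,1]$. Define
\begin{equation*}
h^{\rm loc}_j=\sum_{\phi\in\Phi_B}s_{B,\phi}\,\frac2{|B|}\sum_{i\in B_0}(\phi_j-\phi_i),\qquad j\in B_0.
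\end{equation*}
Clipping prevents a few genuine jumps of $u$ from hiding small errors spread over many blocks.

\paragraph{The isotonic test.}
The second test looks for misordered blocks. Equip vectors indexed by blocks with the inner product $\ip fg_\sigma=\sum_B\frac{|B|}nf_Bg_B$. Let $Y_B$ be the mean label in $B_1$, and let $\wh v$ be the projection of $Y$ onto the set $\calM$ of nondecreasing sequences with values in $[0,1]$. Define
\begin{equation*}
h^{\rm iso}_j=\frac{|B|}{|B_0|}\,(Y_B-\wh v_B),\qquad j\in B_0.
\end{equation*}
If some $B_k$ is empty, both test vectors are set to zero.

Our estimator runs the algorithm of Section~\ref{sec:geometry} with these tests. It assigns the value $\wh v_B$ to every index in $B$, and forms $\wh u$ as in Lemma~\ref{lem:pop}. If the bound on the number of epochs is exceeded, it returns an arbitrary neuron.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{a:model} and~\ref{a:link} hold, and let $n\geq CQ^{12}$. The estimator runs in time $\mathrm{poly}(n,d,\log L)$, and with probability at least $1-1/n$,
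\begin{equation*}
\err(\wh\bth,\wh u)\leq Cn^{-1/3}+CQ^3n^{-3/8}.
\end{equation*}
\end{thm}

\begin{cor}[Minimax optimality]
\label{cor:minimax}
If $n\geq CQ^{72}$, then $\E\,\err(\wh\bth,\wh u)\leq Cn^{-1/3}$. Conversely, for all $d$ and $L$, every estimator has worst-case expected error at least $n^{-1/3}/C$, even if it is given $\bth$.
\end{cor}

The condition on $n$ holds beyond a polynomial in $d$ and $\log L$. We have not optimized its exponent.

\section{Learning the weights}
\label{sec:weights}
The lower bound in Corollary~\ref{cor:minimax} comes entirely from the activation. Without a limit on computation, the weights can be learned at a parametric rate.

\begin{thm}
\label{thm:exhaustive}
Let Assumptions~\ref{a:model} and~\ref{a:link} hold. An exhaustive search over $\calO$ returns $\wh\bth$ with $\ind(\wh\bth)\leq C\sqrt{d\log^3(n)/n}$, with probability at least $1-1/n$.
\end{thm}

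Theorem~\ref{thm:main} gives only the exponent $1/3$ for the index error. We show that this is best possible by a reduction from the Massart problem with noise rate $\eta<1/2$ and margin $\rho$. In that problem one observes i.i.d.\ pairs $(\bz,s)$ with $\norm{\bz}\leq1$ and $s=\pm1$. For an unknown unit vector $\bw\in\R^d$, almost surely
\begin{equation*}
|\ip{\bw}{\bz}|\geq\rho\qquad\text{and}\qquad\Pr\big[s\neq\sign\ip{\bw}{\bz}\mid\bz\big]\leq\eta.
\end{equation*}
Let $\mathrm{OPT}$ be the classification error of $\bw$.

\begin{thm}
\label{thm:hard}
Fix $\delta\in(0,1)$, $k\geq1$, and $\eta<1/2$. Suppose an algorithm runs in time $\mathrm{poly}(n,d,\log L)$ and, whenever Assumptions~\ref{a:model} and~\ref{a:link} hold, returns $\wh\bth$ with
\begin{equation*}
\ind(\wh\bth)\leq kQ^kn^{-1/3-\delta}
\end{equation*}
with probability at least $3/4$. Then the Massart problem with noise rate $\eta$ can be solved to classification error $\mathrm{OPT}+\epsilon$, with probability at least $2/3$, in time $\mathrm{poly}(d,1/\epsilon,\log(1/\rho))$.
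\end{thm}

For inputs with polynomially many bits, $\log(1/\rho)$ can be taken to be polynomial, by the argument of Section~\ref{sec:setting}. \citet{dkmr} show that if Learning with Errors is subexponentially hard, then for a constant noise rate $\eta$ no polynomial-time algorithm achieves error $o(\eta)$, even when $\mathrm{OPT}\to0$. \citet{nasser} prove a corresponding unconditional bound for statistical query algorithms. Under the former assumption, the best polynomial-time exponent for the index error is therefore exactly $1/3$.

\section{Conclusions and future directions}
We showed that a pseudogradient method with a learned geometry fits a neuron with an unknown activation at the minimax rate in absolute error, up to a universal constant, once the sample size is polynomially large. The weights are statistically easier to learn than the activation, but for efficient algorithms the two have the same exponent, conditional on a standard hardness assumption.

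Two limitations remain. The polynomial threshold on $n$ is large, and we do not determine the best efficient rate below it. In particular, we do not prove that $\sqrt{d/n}+n^{-1/3}$ is attainable for all $n$ and $d$. The lower bound also leaves open whether the weights can be learned efficiently with index error $o(n^{-1/3})$, which would recover the exact leading constant of isotonic regression.

\appendix
\section{Preliminary results}
We use the inequalities of Hoeffding and McDiarmid, Assouad's lemma, and the following three standard results.

\begin{lem}[\citealp{warren,pollack}]
\label{lem:signs}
Any $s$ polynomials of degree at most four in $k$ real variables realize at most $(Cs)^k$ sign patterns in $\{-1,0,1\}^s$.
\end{lem}

\begin{lem}[Vapnik--Chervonenkis; see \citealp{vershynin}, Section 8.3]
\label{lem:vc}
For $n$ i.i.d.\ points in $\R^d$, with probability at least $1-n^{-2}$, the empirical and true probabilities of every symmetric difference of two halfspaces differ by at most $C\sqrt{d\log(n)/n}$. The halfspaces may be open, closed, empty, or all of $\R^d$.
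\end{lem}

\begin{lem}
\label{lem:chain}
Let $X$ be a random linear functional on vectors indexed by blocks, such that each $X(f)$ is centered and sub-Gaussian with variance proxy $\norm f_\sigma^2/n$. Fix a vector $q$ and numbers $s>0$ and $x\geq1$. With probability at least $1-Ce^{-x}$,
\begin{equation*}
X(v-q)\leq C\,\frac{\sqrt s+s\sqrt x}{\sqrt n}\qquad\text{for all }v\in\calM\text{ with }\norm{v-q}_\sigma\leq s.
\end{equation*}
\end{lem}
This is the tail form of Dudley's inequality~\citep[Theorem~8.1.6]{vershynin}, combined with the bound $C/\epsilon$ on the $L_2$ metric entropy of monotone functions into $[0,1]$~\citep[Theorem~2.7.5]{vdvw}.

\section{Omitted proofs}
\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:pop}}
\begin{proof}
Repeated features are consecutive in the ordering and share the same $p_i$. Averaging over them therefore preserves monotonicity and does not increase $\sum_i|v_i-p_i|$. For $a,b\in[0,1]$ we have $|a-b|=\int_0^1|\one\{a>c\}-\one\{b>c\}|\,dc$. Every superlevel set of a neuron is a halfspace, so the claim follows by integrating Lemma~\ref{lem:vc} over $c$.
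\end{proof}

\subsection{The noise bound in Theorem~\ref{thm:search}}
\begin{lem}
\label{lem:noise}
With probability at least $1-n^{-2}$, inequality~\eqref{eq:noise} holds for every $\sigma\in\calO$, both tests, every invertible $\bT$, every $\bw$, every $\beta\geq0$, and every unit vector $\ba$.
\end{lem}
\begin{proof}
Condition on the features, the split, and the labels in $I_1$. This fixes at most $2n^{2d}$ weight arrays $\pi$, all supported on $I_0\times I_0$. The variables $\nu_i$, $i\in I_0$, remain independent and centered.

Put $\bz_{ij}=\bT^\top(\bx_i-\bx_j)$, and consider the following polynomials in $(\bT,\bw,\beta,\ba)$:
\begin{equation*}
\norm{\bz_{ij}}^2,\qquad \ip{\bw}{\bz_{ij}}^2-\beta^2\norm{\bz_{ij}}^2,\qquad\ip{\ba}{\bz_{ij}},\qquad\ip{\ba}{\bz_{ij}}^2-(l/n)^2\norm{\bz_{ij}}^2\quad(1\leq l\leq n).
\end{equation*}
By Lemma~\ref{lem:signs}, they realize at most $n^{Cd^2}$ sign patterns. A pattern determines each indicator in~\eqref{eq:noise}, and it determines each $f(\be_{ij})$ to within $2/n$. Because $\sum\pi_{ij}\leq1$, it determines the sum to within $4/n$.

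Choose one parameter value for each pattern, using only the features. For this value, the sum is a linear combination of the $\nu_i$ whose $i$th coefficient is at most $|h_i|$ in magnitude. As $\sum h_i^2=1/n$, Hoeffding's inequality bounds the probability that it exceeds $\alpha/2$ in magnitude by $2e^{-n\alpha^2/2}$. A union bound completes the proof when $C_0$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
We first divide $B$ into layers without outliers. Let $\bar\bx_i=(\bx_i,1)$, $\varrho=1/(2Ln)$, and
\begin{equation*}
\bG_J=\varrho^2\bI+\sum_{i\in J}\bar\bx_i\bar\bx_i^\top,\qquad D=(d+1)\log(1+2n/\varrho^2)\leq CQ.
\end{equation*}
Start from $J=B$. As long as some $i\in J$ has $\bar\bx_i^\top\bG_J^{-1}\bar\bx_i\geq2D/|B|$, remove it from $J$. A removal multiplies $\det\bG_J$ by $1-\bar\bx_i^\top\bG_J^{-1}\bar\bx_i$, and so lowers $\log\det\bG_J$ by at least $2D/|B|$. The total decrease is at most $D$, so at most half of the points are removed. The remaining points form the first layer. Repeating the procedure on the removed points partitions $B$ into at most $1+\log_2n$ layers $J$, each satisfying $\bar\bx_i^\top\bG_J^{-1}\bar\bx_i\leq2D/|J|$ for all $i\in J$.

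Fix a layer $J$ of size $N$, and write $\E_J$ for the average over $J$. Take a Cholesky factorization $\bG_J=\mathbf H\mathbf H^\top$, and let $\varphi_i=\sqrt{N/(2D)}\,\mathbf H^{-1}\bar\bx_i\in\R^{d+1}$, so that $\norm{\varphi_i}\leq1$. We claim that
\begin{equation}
\label{eq:layer}
a_J\leq8D\,\norm{\Cov_J(p,\varphi)}+1/n.
\end{equation}
Let $t_i$ be $\ip{\bth}{\bx_i}$ minus its median over $J$, and relabel so that $t_1\leq\dots\leq t_N$. The sequence $H_l=\frac1N\sum_{i>l}(p_i-\bar p_J)$ is concave, vanishes at $0$ and $N$, and has maximum $a_J/2$. Hence $H_l\geq\frac{a_J}{2N}\min(l,N-l)$, and summation by parts gives
\begin{equation}
\label{eq:cov}
\Cov_J(p,t)=\sum_{l<N}H_l(t_{l+1}-t_l)\geq\frac{a_J}2\,\E_J|t|.
\end{equation}
If $\E_Jt^2\leq2\varrho^2$, then $a_J\leq\sqrt2L\varrho\leq1/n$ and~\eqref{eq:layer} holds. Otherwise, write $t_i=\ip{\bar\bth}{\bar\bx_i}$ with $\norm{\bar\bth}^2\leq2$, and put $s^2=\bar\bth^\top\bG_J\bar\bth/N$. Then $s^2\leq2\E_Jt^2$, and $t_i=s\sqrt{2D}\,\ip{\ba}{\varphi_i}$ for a unit vector $\ba$. In particular $|t_i|\leq s\sqrt{2D}$. It follows that
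\begin{equation*}
\E_J|t|\geq\frac{s}{2\sqrt{2D}},\qquad\Cov_J(p,t)\leq s\sqrt{2D}\,\norm{\Cov_J(p,\varphi)}.
\end{equation*}
Substituting into~\eqref{eq:cov} proves~\eqref{eq:layer}.

For each layer, let $\Phi_B$ contain $\one_J$ and the $d+1$ coordinates of $\frac12(\varphi-\E_J\varphi)\one_J$. Their covariances with $p$ on $B$ are $\frac{|J|}{|B|}(\bar p_J-\bar p_B)$ and the coordinates of $\frac{|J|}{2|B|}\Cov_J(p,\varphi)$. The lemma now follows from~\eqref{eq:layer} and the triangle inequality $a_B\leq\sum_J\frac{|J|}{|B|}(a_J+|\bar p_J-\bar p_B|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $q^k_B$ be the mean of $p$ over $B_k$, let $\zeta=Y-q^1$, and let $\tau_{B,\phi}=\frac12\Cov_B(p,\phi)$. Call the pair $(B,\phi)$ \emph{small} if $|\tau_{B,\phi}|\leq A/2$. Smallness does not depend on the split or the noise. We first collect the concentration bounds.

\begin{lem}
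\label{lem:conc}
For a sufficiently large universal $C_1$, the following hold with probability at least $1-n^{-2}$, for every $\sigma\in\calO$, every block $B$, every $\phi\in\Phi_B$, and $k\in\{0,1\}$.
\begin{enumerate}
\item[(i)] $|B_k|\geq|B|/4$, \ $|q_B^k-\bar p_B|\leq A\sqrt{a_B}$, \ and \ $|c_{B,k}(p,\phi)-\tau_{B,\phi}|\leq A\sqrt{a_B}/8$.
\item[(ii)] $|\zeta_B|\leq A$ \ and \ $|c_{B,1}(\nu,\phi)|\leq A/8$.
\item[(iii)] $\displaystyle\Big|\sum_{(B,\phi)\text{ small}}\frac{|B|}{nA}\,c_{B,0}(p,\phi)\,c_{B,1}(\nu,\phi)\Big|\leq CQ^{3/2}n^{-1/2}$.
\item[(iv)] For every $v\in\calM$ with $s=\norm{v-q^0}_\sigma\geq n^{-1/3}$, we have $\ip{\zeta}{v-q^0}_\sigma\leq C(\sqrt s+s\sqrt Q)/\sqrt n$.
\end{enumerate}
\end{lem}
\begin{proof}
Condition on the features. There are at most $e^{CQ}$ choices of $(\sigma,B,\phi,k)$. It therefore suffices to prove each bound with failure probability $e^{-C'Q}$ for a large constant $C'$.

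Part (i) concerns only the split. The first bound fails with probability at most $e^{-m/8}$. The second follows from Hoeffding's inequality for $\sum_{i\in B_k}(p_i-\bar p_B)$, because $\sum_{i\in B}(p_i-\bar p_B)^2\leq|B|a_B$. For the third, $c_{B,k}(p,\phi)$ has mean $\tau_{B,\phi}$. Flipping the $i$th coin changes it by at most $4|B|^{-2}\sum_{j\in B}|p_i-p_j|$. The squares of these bounds sum to at most $32a_B/|B|$, and McDiarmid's inequality applies.

Now condition also on a split satisfying (i). The remaining quantities are linear in $(\nu_i)_{i\in I_1}$. In (ii), there are at most $|B|$ nonzero coefficients, each at most $4/|B|$ in magnitude. In (iii), each coefficient is at most $CQ/n$ in magnitude, because $|c_{B,0}(p,\phi)|\leq A$ for small pairs. Hoeffding's inequality gives both parts. Finally, the squared coefficients of $\ip\zeta f_\sigma$ sum to at most $4\norm f_\sigma^2/n$. Part (iv) follows from Lemma~\ref{lem:chain}, applied with $x=CQ$ at each dyadic radius between $n^{-1/3}$ and $1$.
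\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from the bound on the number of epochs, since each step takes polynomial time. Work on the events of Lemma~\ref{lem:pop}, Theorem~\ref{thm:search}, and Lemma~\ref{lem:conc}, which hold together with probability at least $1-1/n$. Consider the returned ordering, and put $\bar a=\sum_B\frac{|B|}na_B$. Note that $A$ is of order $Q^{-1/2}n^{-1/4}$.

\paragraph{Step 1: variation within blocks.}
The vector $h^{\rm loc}$ has entries of magnitude at most $CQ$ and sums to zero on each block. Hence $\kappa(h^{\rm loc})\leq CQm$ and $\norm{h^{\rm loc}}\leq CQ\sqrt n$. By~\eqref{eq:pass},
\begin{equation}
\label{eq:upper}
\sum_{B,\phi}\frac{|B|}n\,s_{B,\phi}\,c_{B,0}(p,\phi)=\frac{\ip{h^{\rm loc}}p}n\leq CQ^{7/2}n^{-1/2}.
\end{equation}
We bound each term from below, abbreviating $\tau=\tau_{B,\phi}$, $s=s_{B,\phi}$, and $c_k=c_{B,k}(p,\phi)$. By (i) and (ii), $|c_{B,1}(y,\phi)-\tau|\leq A/4$.

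If the pair is not small, then $s$ and $c_0$ have the sign of $\tau$, with $|s|\geq1/4$ and $|c_0|\geq|\tau|/2$. Thus $sc_0\geq|\tau|/8$.

If the pair is small, no clipping occurs. With $x=A\sqrt{a_B}/8$, part (i) gives $c_0c_1\geq\tau^2-2|\tau|x-x^2\geq\tau^2/2-3x^2$. Thus
\begin{equation*}
sc_0\geq\frac{\tau^2}{2A}-Aa_B+\frac{c_0\,c_{B,1}(\nu,\phi)}{A}.
\end{equation*}

Let $\lambda=Qn^{-3/8}$, which is at most $A/4$ because $n\geq CQ^{12}$. Both $|\tau|/8$ and $\tau^2/(2A)$ are at least $\frac{\lambda}{2A}(|\tau|-\lambda)$. Summing over all pairs, and using (iii), \eqref{eq:upper}, and $|\Phi_B|\leq CQ$, we obtain
\begin{equation*}
\sum_{B,\phi}\frac{|B|}n|\tau_{B,\phi}|\leq CQ\lambda+\frac{CA}{\lambda}\Big(Q^{7/2}n^{-1/2}+QA\bar a\Big)\leq CQ^2n^{-3/8}+CQ^{-1}n^{-1/8}\bar a.
\end{equation*}
Lemma~\ref{lem:probe} then gives $\bar a\leq CQ^3n^{-3/8}+Cn^{-1/8}\bar a$. Since $n$ exceeds a large constant,
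\begin{equation}
\label{eq:abar}
\bar a\leq CQ^3n^{-3/8}.
\end{equation}

\paragraph{Step 2: order of the blocks.}
Let $R=Y-\wh v$. The vector $h^{\rm iso}$ does not change sign within a block, so its largest sum over a final segment is attained at a block boundary. Such a sum equals $n\ip Rv_\sigma$ for an indicator $v\in\calM$. Since $\wh v$ is the projection of $Y$ onto $\calM$, we have $\ip Rv_\sigma\leq\ip R{\wh v}_\sigma$, and so $\kappa(h^{\rm iso})\leq n\ip R{\wh v}_\sigma$. Moreover, $\ip{h^{\rm iso}}p=n\ip R{q^0}_\sigma$ and $\norm{h^{\rm iso}}^2\leq4n\norm R_\sigma^2$. With $e=q^0-\wh v$, inequality~\eqref{eq:pass} therefore gives
\begin{equation*}
\ip Re_\sigma\leq\frac{2\Gamma}{\sqrt n}\norm R_\sigma.
\end{equation*}
Now $R=e+\zeta+(q^1-q^0)$, where $\norm\zeta_\sigma\leq A$ and $\norm{q^1-q^0}_\sigma\leq2A\sqrt{\bar a}\leq2A$. If $s=\norm e_\sigma\geq n^{-1/3}$, then (iv) yields
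\begin{equation*}
s^2\leq C\,\frac{\sqrt s+s\sqrt Q}{\sqrt n}+2A\sqrt{\bar a}\,s+\frac{2\Gamma}{\sqrt n}(s+3A).
\end{equation*}
Using $2A\sqrt{\bar a}\leq A^2+\bar a$ and~\eqref{eq:abar}, we conclude in all cases that
\begin{equation*}
\norm e_\sigma\leq C\Big(n^{-1/3}+A^2+\bar a+Q^{5/2}n^{-1/2}+Qn^{-3/8}\Big)\leq Cn^{-1/3}+CQ^3n^{-3/8}.
\end{equation*}

\paragraph{Step 3: conclusion.}
By the triangle inequality and (i),
\begin{equation*}
\frac1n\sum_B\sum_{i\in B}|\wh v_B-p_i|\leq\norm e_\sigma+A\sqrt{\bar a}+\bar a\leq Cn^{-1/3}+CQ^3n^{-3/8}.
\end{equation*}
Lemma~\ref{lem:pop} transfers this bound to the population.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
If $n\geq Q^{72}$, then $Q^3n^{-3/8}\leq n^{-1/3}$, and the failure event adds at most $1/n$ to the expected error.

The lower bound is classical. Let $K=\lceil2n^{1/3}\rceil$, fix a unit vector $\bth$, and let $\bx$ be uniform on the points $c\bth/K$ for $1\leq c\leq K$. For $\omega\in\{0,1\}^K$, give the $c$th point Bernoulli labels with mean $\frac14+\frac{c-1+\omega_c}{2K}$. These means extend to a nondecreasing $1$-Lipschitz activation. Changing one coordinate of $\omega$ moves the regression function by $1/(2K^2)$ in $L_1$, and the two laws of the sample have Kullback--Leibler divergence at most $4n/(3K^3)\leq1/6$. Assouad's lemma gives expected error at least $1/(CK)$.
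\end{proof}

\subsection{Proof of Theorem~\ref{thm:exhaustive}}
\begin{proof}
For $\sigma,\sigma'\in\calO$ and $f\in\R^n$, number the examples along $\sigma$ and define
\begin{equation*}
Z(\sigma,\sigma';f)=\frac1n\sum_{i<j}\frac{f_i-f_j}{j-i}\,\one\{j\text{ precedes }i\text{ in }\sigma'\}.
\end{equation*}
Return a generic $\wh\bth$ whose ordering $\wh\sigma$ minimizes $\max_{\sigma'}Z(\sigma,\sigma';y)$ over $\sigma$.

Each coefficient of $Z$ is at most $2(1+\log n)/n$ in magnitude. By Hoeffding's inequality and a union bound over at most $n^{4d}$ pairs of orderings, $|Z(\sigma,\sigma';\nu)|\leq\alpha':=C\sqrt{d\log^3(n)/n}$ for all $\sigma,\sigma'$, with probability at least $1-n^{-2}$. Let $\sigma^*$ be the ordering of $\bth$. Then $Z(\sigma^*,\sigma';p)\leq0$ for all $\sigma'$. Numbering along $\wh\sigma$, it follows that
\begin{equation}
\label{eq:inv}
\frac1n\sum_{i<j}\frac{(p_i-p_j)_+}{j-i}=Z(\wh\sigma,\sigma^*;p)\leq2\alpha'.
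\end{equation}

Fix $c\in[0,1]$ and put $b_i=\one\{p_i>c\}$. Let $k_c$ be the smallest minimizer over $k$ of $\sum_i|b_i-\one\{i>k\}|$. If $b_i=1$ and $i\leq k_c$, minimality forces at least half of $b_i,\dots,b_{k_c}$ to vanish. Hence $\sum_{i<j\leq k_c}(b_i-b_j)_+/(j-i)\geq1/2$. The symmetric statement holds for zeros after $k_c$, and so
\begin{equation*}
\sum_i|b_i-\one\{i>k_c\}|\leq2\sum_{i<j}\frac{(b_i-b_j)_+}{j-i}.
\end{equation*}
The sequence $v_i=\int_0^1\one\{i>k_c\}\,dc$ is nondecreasing. Integrating the last display over $c$ and using~\eqref{eq:inv} gives $\frac1n\sum_i|v_i-p_i|\leq4\alpha'$. Lemma~\ref{lem:pop} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
The reduction rests on the fact that a noisy sign can be disguised as a correct sign with a random magnitude.

\begin{lem}
\label{lem:moments}
For every $\eta<1/2$ and integer $J\geq1$, there is a random variable $U$ with finite support in $(0,1]$ and the following property. If $S$ is an independent sign with $\Pr[S=-1]\leq\eta$, then some random variable $U'$ with values in the support of $U$ has the same first $J$ moments as $SU$.
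\end{lem}
\begin{proof}
Let $U$ take the value $M^{j-J}$ with probability $\omega_j\propto M^{-j^2/2}$, for $0\leq j\leq J$, where $M$ is large. We seek $U'$ with probabilities $x_j\omega_j$. Put $f_l=\E S^l\in[1-2\eta,1]$. After cancelling a common factor, equality of the moments of order $l$ reads
\begin{equation*}
\sum_{j=0}^JM^{-(j-l)^2/2}x_j=f_l\sum_{j=0}^JM^{-(j-l)^2/2},\qquad0\leq l\leq J.
\end{equation*}
As $M\to\infty$, the matrix of this system tends to the identity, so $x\to f$ uniformly in $f$. The solution is therefore positive for a large $M$ depending only on $\eta$ and $J$. The equation for $l=0$ says that the probabilities sum to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $J=\lceil4/\delta\rceil$, take $U$ from Lemma~\ref{lem:moments}, and let $u_0>0$ be its smallest value. Draw $K$ Massart examples $(\bz_c,s_c)$, and set $n=\lceil K^{3-\delta}\rceil$. For $\tau\in[-1,1]^K$, let $P_\tau$ be the distribution whose features are uniform on $2K$ points of $\R^{d+1}$, with Bernoulli labels, given by
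\begin{equation*}
\bx_{c,\pm}=\frac1{2K}\Big(c,\ \pm\frac{\bz_c}4\Big),\qquad
\E[y\mid\bx_{c,\pm}]=\frac14+\frac1{2K}\Big(c-\frac12\pm\frac{\tau_c}2\Big),\qquad 1\leq c\leq K.
\end{equation*}
The reduction sets $\tau_c=s_cU_c$ with independent copies $U_c$ of $U$, and runs the assumed algorithm on $n$ draws from $P_\tau$ with $L=4/\rho$. From the output $\wh\bth=(\wh\theta_0,\wh\bw)$ it returns the halfspace $\wh\bw$.

\paragraph{An ideal experiment.}
Condition on $\bz_1,\dots,\bz_K$. By Lemma~\ref{lem:moments}, there are independent variables $\tau_c'$ with the same first $J$ moments as $\tau_c$, with the sign of $\ip{\bw}{\bz_c}$, and with $u_0\leq|\tau'_c|\leq1$. Put $\bth=\frac12(1,\bw)$, so that $\ip{\bth}{\bx_{c,\pm}}=\frac1{4K}(c\pm\ip{\bw}{\bz_c}/4)$. Under $P_{\tau'}$, the label mean is nondecreasing in $\ip{\bth}{\bx}$. Its slope is at most $4/\rho$ within a pair and at most $4$ between pairs. Thus every $P_{\tau'}$ satisfies Assumptions~\ref{a:model} and~\ref{a:link}.

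Call $c$ bad if $\ip{\wh\bw}{\bz_c}\ip{\bw}{\bz_c}\leq0$. For a bad $c$, the errors of any nondecreasing function of $\ip{\wh\bth}{\bx}$ at $\bx_{c,+}$ and $\bx_{c,-}$ sum to at least $u_0/(2K)$. The fraction of bad $c$ is therefore at most $4K\ind(\wh\bth)/u_0$. Since $(3-\delta)(\frac13+\delta)\geq1+\delta$, in the ideal experiment this fraction is at most
\begin{equation}
\label{eq:bad}
\frac{4k}{u_0}\big((d+1)\log(4n/\rho)\big)^kK^{-\delta}
\end{equation}
with probability at least $3/4$.

\paragraph{The two experiments are close.}
Condition also on the $n$ sampled features, which have the same law in both experiments. With probability $1-o(1)$ as $K\to\infty$, each pair $c$ receives $n_c\leq2n/K$ of them. The labels of different pairs are independent in both experiments.

Relative to the value $\tau_c=0$, the likelihood ratio of the labels of pair $c$ is $\prod_{i=1}^{n_c}(1+\tau_c\chi_i)$. Under the reference law, the $\chi_i$ are independent and centered. They satisfy $\E\chi_i^2\leq K^{-2}$, because the label means lie in $[\frac14,\frac34]$. Expand the product and average over $\tau_c$ or $\tau'_c$. The terms of degree at most $J$ agree, and distinct monomials in the $\chi_i$ are orthogonal. The two mixture densities therefore differ in squared $L_2$ norm by at most
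\begin{equation*}
4\sum_{l>J}\binom{n_c}{l}K^{-2l}\leq4\sum_{l>J}\frac{(4K^{-\delta})^l}{l!}=O(K^{-4}).
\end{equation*}
The total variation distance is thus $O(K^{-2})$ for each pair, and $o(1)$ for the whole sample. Hence~\eqref{eq:bad} bounds the fraction of bad $c$ in the actual reduction with probability $3/4-o(1)$.

By Lemma~\ref{lem:vc}, except with probability $K^{-2}$, the halfspaces $\wh\bw$ and $\bw$ disagree on a fresh example with probability at most this fraction plus $C\sqrt{d\log(K)/K}$. The sum is at most $\epsilon$ for some $K=\mathrm{poly}(d,1/\epsilon,\log(1/\rho))$, which gives classification error at most $\mathrm{OPT}+\epsilon$.
\end{proof}

\end{document}
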